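\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\One}[1]{\mathbf{1}\{#1\}}
\newcommand{\st}{\le_{\mathrm{st}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{Finding Distributions that Differ at Any Quantile,\\ with False Discovery Rate Control and Full Efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several groups are compared with one reference sample, and the Benjamini--Hochberg procedure selects those that differ from it. Lee, Dobriban and Tchetgen Tchetgen proved that the false discovery rate is controlled when each comparison uses a single order statistic chosen in advance. Such a test misses changes at other quantiles, and its efficiency against a normal shift is at most $2/\pi$. We prove the same finite-sample, distribution-free guarantee for tests that overcome these limitations. First, exact one-sided Kolmogorov--Smirnov $p$-values are positively regression dependent whenever each is computed from two samples of equal size. They detect every violation of the one-sided null, and a counterexample shows that equal sizes cannot be dispensed with. Second, for arbitrary sample sizes we construct positively regression dependent randomized rank $p$-values that match the asymptotic local power of the parametric oracle in any prescribed smooth one-parameter model. The results also allow ties, composite nulls and overlapping groups. The main combinatorial step shows that a random walk bridge conditioned on its maximum is stochastically increasing in that maximum.
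\end{abstract}

\tableofcontents

\section{Introduction}

We study how to select, among distributions $P^{(1)},\dots,P^{(K)}$, those that depart from a reference distribution $P$, given a sample from each. A typical example is a trial with many treatments and one control arm. It is natural to compute a two-sample $p$-value for each group and apply the Benjamini--Hochberg (BH) procedure \cite{BH}. These $p$-values share the reference sample, so control of the false discovery rate (FDR) has to be proved.

Lee, Dobriban and Tchetgen Tchetgen \cite{LDT} proved it for their batch conformal $p$-values. With $K_0$ true nulls, BH at level $\alpha$ has FDR at most $K_0\alpha/K$. Their test reduces each group to one order statistic, so the analyst must guess where the distributions differ. Even the best guess can discard much of the information. We show that the guarantee does not require this reduction.

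\paragraph{All quantiles at once.}
Exact one-sided Smirnov $p$-values from samples of equal size are positively regression dependent, and BH has FDR at most $K_0\alpha/K$ (Theorem~\ref{thm:main}). This holds at every sample size, without randomization or tuning. The procedure is consistent against every alternative to the one-sided null (Theorem~\ref{thm:power}). Unequal samples can be trimmed to a common size. Without trimming, the bound can fail (Proposition~\ref{prop:counter}).

\paragraph{Full efficiency.}
To each log-concave density we attach a randomized rank $p$-value with the same guarantee, for all sample sizes and all data distributions. For any smooth one-parameter model, one of these $p$-values leads asymptotically to the same selections as the parametric score test (Theorem~\ref{thm:eff}). The best batch conformal test has efficiency at most $2/\pi$ in the normal model, and arbitrarily small efficiency in other models. A single non-randomized procedure has both power properties, up to a factor in the level that can be taken arbitrarily close to one (Corollary~\ref{cor:det}).

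\paragraph{Weaker assumptions.}
The FDR bound allows ties, stochastic-ordering nulls, non-identically distributed observations, and arbitrary overlap among groups and among reference sets. These extensions also apply to batch conformal $p$-values.

\subsection{Notations}

Let $[n]=\{1,\dots,n\}$ and let $\Phi$ be the standard normal distribution function. For a distribution function $F$, put $F^{-1}(u)=\inf\{x:F(x)\ge u\}$. The coordinatewise order, minimum and maximum are written $\preceq$, $\wedge$ and $\vee$. A set $D$ is increasing if $v\in D$ and $v\preceq v'$ imply $v'\in D$. For finitely supported laws, $\mu\st\nu$ means that $\mu(D)\le\nu(D)$ for every increasing $D$. Equivalently, $\int g\,d\mu\le\int g\,d\nu$ for every nondecreasing $g$.

\subsection{Problem setup}\label{sec:setup}

We observe independent variables $X_i$, indexed by two disjoint finite sets: a reference pool $\cA$ and a comparison pool $\cB$. A real-valued score function $s$ is fixed in advance, or fitted on separate data on which we condition. Let $F_i$ be the distribution function of $S_i=s(X_i)$. Comparison $k\in[K]$ uses prespecified nonempty sets $A_k\subset\cA$ and $B_k\subset\cB$, and tests
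\begin{equation}\label{eq:null}
H_k:\quad F_j(x)\ge F_i(x)\quad\text{for all } i\in A_k,\ j\in B_k,\ x\in\R .
\end{equation}
Thus $H_k$ says that the comparison scores are stochastically no larger than the reference scores. Let $I_0$ be the set of true nulls and $K_0=|I_0|$. Let $I_0^{=}\subset I_0$ consist of those $k$ for which all scores in $A_k\cup B_k$ have the same continuous distribution function.

In the \emph{standard design} of \cite{LDT}, the reference pool is an i.i.d.\ sample of size $n$ from $P$, and the comparison pool consists of disjoint i.i.d.\ samples of sizes $n_k$ from $P^{(k)}$. Unless we say that they are trimmed, $A_k$ is the whole reference sample and $B_k$ is the whole of group $k$. Write $F$ and $F^{(k)}$ for the score distribution functions. Then $H_k$ reads $F^{(k)}\ge F$, which includes the null $P^{(k)}=P$.

\subsection{Related work}

Comparisons with a common control go back to Dunnett \cite{Dunnett} and, for ranks, Steel \cite{Steel}. Benjamini and Yekutieli \cite{BY} showed that positive regression dependence implies FDR control by BH. Bates et al.\ \cite{Bates} established this property for conformal $p$-values, that is, for groups of size one. The closest work is \cite{LDT}, which treats one order statistic of each group. Vejling et al.\ \cite{Vejling} prove the property for contamination tests that count the conformal $p$-values above a fixed threshold. Their statistic also compares the samples at one quantile. Simes combinations of positively dependent $p$-values can be used for group-level testing as well \cite{Ramdas}.

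The conditional calibration of Fithian and Lei \cite{FL} accommodates any permutation test in the standard design. It replaces BH by a procedure that recalibrates a threshold for each hypothesis and may prune the rejections at random. Our main theorem concerns BH itself.

Recent negative results show that such guarantees are not automatic. BH can exceed its level for weighted conformal $p$-values \cite{Lim} and for correlated two-sided Gaussian tests \cite{Dob}. Li and Zhang \cite{LZ} determine the worst case under conditional independence, and show that even one-sided comparisons with a common control can fail.

We use several classical ideas. The exact Smirnov distribution is due to Gnedenko and Korolyuk \cite{GK}. Replacing ranks by the order statistics of a simulated sample is due to Bell and Doksum \cite{BD}, who obtained exact and efficient two-sample tests this way. Conditioning on the residuals of a location model goes back to Fisher \cite{Fisher} and Pitman \cite{Pitman}. Our contribution is the dependence theory for tests that share data. We are not aware of an earlier proof of positive regression dependence for either family studied here.

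\section{Methodology and theoretical results}

We first recall BH and express the method of \cite{LDT} in terms of lattice paths. We then introduce the two families of $p$-values, state the main theorem, and study power.

\subsection{Review of the Benjamini--Hochberg procedure}

Given $\alpha\in(0,1)$ and $p_1,\dots,p_K$, let $r^*$ be the largest $r\in\{0,\dots,K\}$ such that at least $r$ of the $p$-values are at most $\alpha r/K$. BH rejects $\cR=\{k:p_k\le\alpha r^*/K\}$. Its FDR is $\EE[|\cR\cap I_0|/\max(|\cR|,1)]$.

\begin{definition}[\cite{BY}]
The vector $(p_1,\dots,p_K)$ is \emph{positively regression dependent on} $I\subset[K]$ if, for each $k\in I$ and each increasing Borel set $D$, some version of $\PP((p_1,\dots,p_K)\in D\mid p_k=x)$ is nondecreasing in $x$.
\end{definition}

\subsection{Existing method: testing at one quantile}

Take reference scores $a\in\R^n$ and comparison scores $b\in\R^m$. Sort them together in increasing order, placing comparison scores first within ties. The \emph{rank path} $W=W(a,b)$ starts at $0$, steps up by one at each reference score, and steps down by one at each comparison score. Its $j$th down step occurs at time
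\[
R_j=j+|\{i:a_i<b_{(j)}\}| .
\]
Since $W(t)=t-2|\{j:R_j\le t\}|$, the pointwise order on paths agrees with the coordinatewise order on $(R_1,\dots,R_m)$. The numbers $R_j-j$ are the sorted values of the counts $|\{i:a_i<b_j\}|$. Hence
\begin{equation}\label{eq:mono}
\bigl(a_i<b_j\Rightarrow a_i'<b_j'\ \text{ for all }i,j\bigr)\quad\Longrightarrow\quad W(a,b)\preceq W(a',b').
\end{equation}
For i.i.d.\ continuous scores, $W$ is uniform on the $\binom{n+m}{m}$ possible paths.

For fixed $\eta\in[m]$, the \emph{batch conformal $p$-value} of \cite{LDT} is the probability, under this uniform law, that $R_\eta$ is at least its observed value. It does not change when the comparison scores above $b_{(\eta)}$ are increased, however large the increase.

\subsection{Proposed method: testing with the whole rank path}

\paragraph{Smirnov $p$-values.}
Let $n=m$ and $M=\max_tW(t)$. With our tie convention, $M/m=\sup_x\{\hat F_a(x)-\hat F_b(x)\}$, where $\hat F_a$ and $\hat F_b$ are the empirical distribution functions. This is the one-sided Kolmogorov--Smirnov statistic. Its exact upper tail probability under the uniform law is \cite{GK}
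\begin{equation}\label{eq:smirnov}
p^{\mathrm{Sm}}=\binom{2m}{m+M}\Big/\binom{2m}{m}.
\end{equation}
In the standard design with $n_k\ne n$, we trim both samples to their first $m_k=\min(n,n_k)$ observations. Reference observations are still reused across groups.

\paragraph{Latent location $p$-values.}
Let $n,m$ be arbitrary. Fix a log-concave density $f$ on $\R$, in the version for which $\{f>0\}$ is open. The data need not follow $f$. Independently of the data, draw $n+m$ i.i.d.\ values from $f$ and sort them as $\xi_1<\dots<\xi_{n+m}$. Put $z'=(\xi_{R_1},\dots,\xi_{R_m})$ and let $z\in\R^n$ list the remaining values. Define
\begin{equation}\label{eq:latent}
p^{f}=q(z,z'):=\frac{\iint_{\theta'\le\theta}L_z(\theta)L_{z'}(\theta')\,d\theta\,d\theta'}{\int L_z(\theta)\,d\theta\ \int L_{z'}(\theta')\,d\theta'},
\qquad L_z(\theta)=\prod_i f(z_i-\theta).
\end{equation}
Both integrals in the denominator are positive, and they are finite because $f$ is bounded. For the standard normal density, $p^f=\Phi\bigl((\bar z-\bar z')/\sqrt{1/n+1/m}\bigr)$, which is the randomized normal scores test of \cite{BD}.

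The following definition isolates what these tests have in common.

\begin{definition}\label{def:regular}
Let $p=\psi(W,\xi)\in[0,1]$, where $\psi$ is measurable and $\xi$ is an auxiliary variable, possibly constant, that is independent of the data. We call $p$ \emph{regular} if the following hold.
\begin{itemize}
\item[(R1)] For every $\xi$, the map $w\mapsto\psi(w,\xi)$ is nonincreasing.
\item[(R2)] If $W$ is uniform, then $\PP(p\le t)\le t$ for all $t\ge0$.
\item[(R3)] If $W$ is uniform, then the law of $W$ given $p=x$ has a version $\kappa_x$ with $\kappa_{x'}\st\kappa_x$ for all $x<x'$ in a set of probability one.
\end{itemize}
\end{definition}

\begin{theorem}[Main result: false discovery rate control]\label{thm:main}
\leavevmode
\begin{itemize}
\item[(a)] The Smirnov $p$-value is regular for all $n=m$. The latent location $p$-value is regular for all $n,m$ and every log-concave $f$. The batch conformal $p$-value is regular for all $n,m,\eta$.
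\item[(b)] In the setup of Section~\ref{sec:setup}, let each $p_k$ be a regular $p$-value computed from $(A_k,B_k)$, with auxiliary variables independent across $k$. Then $(p_1,\dots,p_K)$ is positively regression dependent on $I_0^=$. Moreover, BH at level $\alpha$ satisfies
\begin{equation}\label{eq:each}
\EE\left[\frac{\One{k\in\cR}}{\max(|\cR|,1)}\right]\le\frac{\alpha}{K}\qquad\text{for every }k\in I_0 .
\end{equation}
In particular, its false discovery rate is at most $K_0\alpha/K$.
\end{itemize}
\end{theorem}

\begin{remark}
The main theorem of \cite{LDT} is the case of batch conformal $p$-values in the standard design with almost surely distinct scores. Their true nulls then belong to $I_0^=$, and summing \eqref{eq:each} over them gives their bound.
\end{remark}

\begin{remark}[Differences in either direction]\label{rem:two}
Run the procedure with scores $s$ and $-s$, each at level $\alpha/2$, and take the union of the two rejection sets. The ratio in \eqref{eq:each} for a union is at most the sum of the two ratios. So the union controls the FDR for the equality nulls $F^{(k)}=F$, at $\alpha$ times the proportion of such nulls.
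\end{remark}

\begin{algorithm}[ht]
\caption{Selection with regular rank $p$-values}\label{alg}
\textbf{Input:} Scores $(S_i)$, comparisons $(A_k,B_k)_{k\in[K]}$, level $\alpha$, and a choice of test for each $k$.

\textbf{Step 1:} Form the rank path $W_k$ of each comparison.

\textbf{Step 2:} Compute $p_k$ from \eqref{eq:smirnov}, which requires $|A_k|=|B_k|$, or from \eqref{eq:latent} with a fresh simulated sample.

\textbf{Return:} The BH rejection set of $p_1,\dots,p_K$ at level $\alpha$.
\end{algorithm}

Algorithm~\ref{alg} summarizes the method, and Appendix~\ref{app} contains the proofs. Part (b) extends the reduction used in \cite{LDT}. The main work is to verify (R3).

For the Smirnov test, (R3) says that a bridge conditioned on its maximum increases stochastically with that maximum. The usual lattice inequalities do not give this directly, because the minimum of two paths that reach a level need not reach it. We couple two bridges with maxima $d$ and $d+1$, revealing steps from the left until they first differ. At that moment the reflection principle gives the two paths the same number of completions. We then reveal identical steps from the right until the lower path attains its maximum. At that point a lattice inequality applies.

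For the latent location test, we show that the $p$-value is independent of the within-sample residuals of the simulated data. Lowering the $p$-value then translates one simulated sample past the other, which can only raise the path.

Conditions (R1) and (R2) alone are not sufficient, and the restriction to equal sizes in the Smirnov test is a real one.

\begin{proposition}\label{prop:counter}
There is a standard design with $n=2$, $n_k=3$, $K=5$ and $K_0=1$ in which BH at level $\alpha=1/2$, applied to the exact one-sided Kolmogorov--Smirnov $p$-values of the untrimmed samples, has FDR equal to $49/480>K_0\alpha/K$.
\end{proposition}

\subsection{Power}

\subsubsection{Consistency against every alternative}

In the standard design, put $\delta_k=\sup_x\{F(x)-F^{(k)}(x)\}$. Then $H_k$ is false exactly when $\delta_k>0$.

\begin{theorem}\label{thm:power}
If $p_k$ is the Smirnov $p$-value from two samples of size $m_k$, then
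\[
\PP(k\notin\cR)\le\exp\left\{-m_k\left(\delta_k-\frac{\sqrt{(m_k+1/2)\log(K/\alpha)}}{m_k}\right)_+^2\right\}.
\]
\end{theorem}

So for fixed $\alpha$ and $\delta_k>0$, group $k$ is selected with probability tending to one when $m_k/\log(K/\alpha)\to\infty$. With Remark~\ref{rem:two}, the same holds whenever $F^{(k)}\ne F$.

\subsubsection{Efficiency against local alternatives}

Let $(P_\theta)$ be a one-parameter model with $P_0=P$, on any sample space. Assume that it is differentiable in quadratic mean at $0$, with score $h$ normalized so that $\EE_Ph(X)^2=1$. Choose $s$ so that $F$ is continuous and
\[
h(X)=\varphi(F(s(X)))\quad P\text{-almost surely, for a nondecreasing }\varphi:(0,1)\to\R .
\]
This is always possible. If $h(X)$ has no atoms, take $s=h$ and $\varphi=F^{-1}$. Otherwise, append an independent uniform variable to each observation, let $s$ be the randomized probability integral transform of $h(X)$, and let $\varphi$ be the quantile function of $h(X)$.

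We use the classical correspondence between rank scores and densities \cite{HS}. Put $J(u)=\int_u^1\varphi$, and let $f_\varphi$ be the density with quantile function $u\mapsto\int_{1/2}^u dv/J(v)$. Our benchmark is the parametric score test
\[
p_k^*=\Phi\left(\frac{\bar h_{\mathrm{ref}}-\bar h_k}{\sqrt{1/n+1/n_k}}\right),
\]
where the bars denote sample means of $h$. In the normal location model, this is the oracle $z$-test used in the simulations of \cite{LDT}.

\begin{theorem}\label{thm:eff}
In the standard design, fix $K$, let $n\to\infty$ with $n_k/n\to c_k\in(0,\infty)$, and let $P^{(k)}=P_{\theta_k/\sqrt n}$ for fixed $\theta_k$. Put $\mu_k=\theta_k\sqrt{c_k/(1+c_k)}$.
\begin{itemize}
\item[(a)] The density $f_\varphi$ is log-concave, and its latent location $p$-values satisfy $p_k-p_k^*\to0$ in probability. Moreover $-\Phi^{-1}(p_k)\Rightarrow\mathcal N(\mu_k,1)$, and BH selects the same groups from $(p_k)$ as from $(p_k^*)$ with probability tending to one.
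\item[(b)] Let $\tilde s$ be any fixed score whose distribution function $\tilde F$ under $P$ is continuous, and let $\eta_k/n_k\to\tau\in(0,1)$. The batch conformal $p$-values satisfy $-\Phi^{-1}(p_k)\Rightarrow\mathcal N(\rho\mu_k,1)$, where
\[
\rho=\operatorname{corr}_P\bigl(h(X),\One{\tilde F(\tilde s(X))>\tau}\bigr).
\]
In the normal location model, $\rho^2\le2/\pi$ for all $\tilde s,\tau$. There are location models in which $\sup_{\tilde s,\tau}\rho^2$ is arbitrarily small.
\end{itemize}
\end{theorem}

Thus the batch conformal test needs at least $1/\rho^2$ times as many observations to reach the same local power. Part (b) is a standard calculation, related to the theory of the control median test \cite{Mathisen,Gastwirth}, and is included for comparison. The model affects only power: Theorem~\ref{thm:main} holds whether or not it is correct.

\subsection{A non-randomized procedure with both properties}

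Fix $\gamma\in(0,1)$. In the standard design, let $Q_k$ be the $\gamma$-quantile of $p_k^f$ over the simulated sample, with the rank path held fixed. This is a deterministic function of the data, in the spirit of the quantile aggregation of \cite{MMB}. Define
\[
\bar p_k=\min\left\{\frac{Q_k}{\gamma^2},\ \frac{p_k^{\mathrm{Sm}}}{1-\gamma},\ 1\right\},
\]
where $p_k^f$ uses the full samples and $p_k^{\mathrm{Sm}}$ uses the trimmed ones.

\begin{corollary}\label{cor:det}
For all sample sizes, BH applied to $(\bar p_k)$ has FDR at most $K_0\alpha/K$. It satisfies the bound of Theorem~\ref{thm:power} with $\alpha$ replaced by $(1-\gamma)\alpha$. In the setting of Theorem~\ref{thm:eff} with $f=f_\varphi$, with probability tending to one it selects every group that BH selects from $(p_k^*)$ at level $\gamma^2\alpha$.
\end{corollary}

\section{Discussion}

A shared reference sample does not force BH to rely on one quantile, and finite-sample distribution-free control is compatible with parametric local efficiency. Some limitations remain. Trimming for the Smirnov test replaces the variance factor $1/n+1/n_k$ by $2/\min(n,n_k)$, which can be almost twice as large. The efficiency theorem keeps $K$ fixed, although the FDR bound and Theorem~\ref{thm:power} hold for every $K$. We report no numerical experiments.

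Proposition~\ref{prop:counter} leaves open how large the excess FDR of untrimmed Smirnov tests can be. Our proofs also require each observation to act only as a reference or only as a comparison, so they do not settle the all-pairs question raised in \cite{LDT}.

\begin{thebibliography}{99}\small
\bibitem{Bates} S. Bates, E. Cand\`es, L. Lei, Y. Romano and M. Sesia. Testing for outliers with conformal p-values. \emph{Ann. Statist.} 51 (2023), 149--178.
\bibitem{BD} C. B. Bell and K. A. Doksum. Some new distribution-free statistics. \emph{Ann. Math. Statist.} 36 (1965), 203--214.
\bibitem{BH} Y. Benjamini and Y. Hochberg. Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. R. Stat. Soc. B} 57 (1995), 289--300.
\bibitem{BY} Y. Benjamini and D. Yekutieli. The control of the false discovery rate in multiple testing under dependency. \emph{Ann. Statist.} 29 (2001), 1165--1188.
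\bibitem{BR} G. Blanchard and E. Roquain. Two simple sufficient conditions for FDR control. \emph{Electron. J. Stat.} 2 (2008), 963--992.
\bibitem{Daykin} D. E. Daykin. A lattice is distributive iff $|A||B|\le|A\vee B||A\wedge B|$. \emph{Nanta Math.} 10 (1977), 58--60.
\bibitem{Dob} E. Dobriban. The Benjamini--Hochberg procedure can fail to control the FDR for correlated two-sided Gaussian tests. arXiv:2607.12208.
\bibitem{Dunnett} C. W. Dunnett. A multiple comparison procedure for comparing several treatments with a control. \emph{J. Amer. Statist. Assoc.} 50 (1955), 1096--1121.
\bibitem{Fisher} R. A. Fisher. Two new properties of mathematical likelihood. \emph{Proc. R. Soc. A} 144 (1934), 285--307.
\bibitem{FL} W. Fithian and L. Lei. Conditional calibration for false discovery rate control under dependence. \emph{Ann. Statist.} 50 (2022), 3091--3118. See Appendix B.4 of arXiv:2007.10438.
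\bibitem{Gastwirth} J. L. Gastwirth. The first-median test: a two-sided version of the control median test. \emph{J. Amer. Statist. Assoc.} 63 (1968), 692--706.
\bibitem{GK} B. V. Gnedenko and V. S. Korolyuk. On the maximum discrepancy between two empirical distributions. \emph{Dokl. Akad. Nauk SSSR} 80 (1951), 525--528.
\bibitem{HS} J. H\'ajek and Z. \v Sid\'ak. \emph{Theory of Rank Tests}. Academic Press, 1967.
\bibitem{Holley} R. Holley. Remarks on the FKG inequalities. \emph{Comm. Math. Phys.} 36 (1974), 227--231.
\bibitem{LDT} Y. Lee, E. Dobriban and E. Tchetgen Tchetgen. Finding distributions that differ, with false discovery rate control. arXiv:2505.13769.
\bibitem{LR} E. L. Lehmann and J. P. Romano. \emph{Testing Statistical Hypotheses}, 3rd ed. Springer, 2005.
\bibitem{LZ} Z. Li and Z. Zhang. Sharp false discovery rate bounds for the Benjamini--Hochberg procedure under conditional independence. arXiv:2612.48850.
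\bibitem{Lim} R. Lim. Almost controlled: the FDR of Benjamini--Hochberg on weighted conformal p-values. arXiv:2611.21509.
\bibitem{Mathisen} H. C. Mathisen. A method of testing the hypothesis that two samples are from the same population. \emph{Ann. Math. Statist.} 14 (1943), 188--194.
\bibitem{MMB} N. Meinshausen, L. Meier and P. B\"uhlmann. p-values for high-dimensional regression. \emph{J. Amer. Statist. Assoc.} 104 (2009), 1671--1681.
\bibitem{Pitman} E. J. G. Pitman. The estimation of the location and scale parameters of a continuous population of any given form. \emph{Biometrika} 30 (1939), 391--421.
\bibitem{Ramdas} A. Ramdas, R. F. Barber, M. J. Wainwright and M. I. Jordan. A unified treatment of multiple testing with prior knowledge using the p-filter. \emph{Ann. Statist.} 47 (2019), 2790--2821.
\bibitem{Rock} R. T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.
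\bibitem{Steel} R. G. D. Steel. A multiple comparison rank sum test: treatments versus control. \emph{Biometrics} 15 (1959), 560--572.
\bibitem{vdV} A. W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\bibitem{Vejling} M. V. Vejling, S. R. Pandey, C. A. N. Biscio and P. Popovski. Conformal data contamination tests for in-distribution data acquisition. arXiv:2507.13835.
\end{thebibliography}

\appendix
\section{Proofs of theorems}\label{app}

\subsection{Supporting lemmas}

The first lemma is a form of Holley's inequality \cite{Holley}.

\begin{lemma}\label{lem:holley}
Let $E,E'\subset\mathbb Z^r$ be finite and nonempty. Suppose that $v\wedge v'\in E$ and $v\vee v'\in E'$ for all $v\in E$ and $v'\in E'$. Then $\operatorname{Unif}(E)\st\operatorname{Unif}(E')$.
\end{lemma}

\begin{proof}
Daykin's inequality \cite{Daykin} states that subsets $V,V'$ of a finite distributive lattice satisfy $|V||V'|\le|V\wedge V'||V\vee V'|$, where $V\wedge V'$ and $V\vee V'$ are the sets of pairwise meets and joins. Apply it in a box containing $E\cup E'$, with $V=E\cap D$ and $V'=E'\setminus D$ for an increasing set $D$. This gives
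\[
|E\cap D|\,|E'\setminus D|\le|E\setminus D|\,|E'\cap D|,
\]
which rearranges to $|E\cap D|/|E|\le|E'\cap D|/|E'|$.
\end{proof}

For integers $L\ge0$ and $x,y,d$, let $\Omega(L,x,y,d)$ be the set of paths $w(0),\dots,w(L)$ with steps $\pm1$, with $w(0)=x$ and $w(L)=y$, and with maximum exactly $d$. When this set is nonempty, let $\mu(L,x,y,d)$ be the uniform law on it.

\begin{lemma}[First and last steps]\label{lem:step}
Suppose $\Omega(L,x,y,d)$ is nonempty and $x,y<d$. Put $\sigma=2d-x-y$. Under $\mu(L,x,y,d)$,
\[
\PP(w(1)=x+1)=\PP(w(L-1)=y+1)=\pi_L(\sigma):=\frac{\sigma}{\sigma+1}\cdot\frac{L+\sigma+2}{2L},
\]
and $\pi_L$ is increasing on $(0,\infty)$. Given $w(1)=x\pm1$, the rest of the path has law $\mu(L-1,x\pm1,y,d)$. Given $w(L-1)=y\pm1$, the path up to time $L-1$ has law $\mu(L-1,x,y\pm1,d)$.
\end{lemma}

\begin{proof}
Neither endpoint attains the maximum, so deleting an endpoint leaves the maximum equal to $d$. This gives the conditional laws.

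Put $j=(L+\sigma)/2$. By reflection, $\binom Lj$ paths from $x$ to $y$ reach $d$, and $\binom L{j+1}$ reach $d+1$. Hence
\[
|\Omega(L,x,y,d)|=\binom Lj-\binom L{j+1}=\frac{\sigma+1}{j+1}\binom Lj .
\]
This count is also valid when an endpoint equals $d$. Either event in the lemma replaces $(L,\sigma,j)$ by $(L-1,\sigma-1,j-1)$. Its probability is therefore
\[
\frac{\sigma}{j}\binom{L-1}{j-1}\Big/\left\{\frac{\sigma+1}{j+1}\binom Lj\right\}=\frac{\sigma(j+1)}{(\sigma+1)L}=\pi_L(\sigma).
\]
Both factors in the definition of $\pi_L$ are positive and increasing in $\sigma$.
\end{proof}

\begin{lemma}[A bridge increases with its maximum]\label{lem:bridge}
Each of the following holds whenever both laws in it are defined:
\begin{align}
\mu(L,x,y,d)&\st\mu(L,x+2,y,d+1),\label{eq:shifted}\\
\mu(L,x,y,d)&\st\mu(L,x,y,d+1).\label{eq:same}
\end{align}
\end{lemma}

\begin{proof}
\textbf{An endpoint attains the maximum.} Suppose $x=d$ or $y=d$. Take $x'\in\{x,x+2\}$, $w\in\Omega(L,x,y,d)$ and $w'\in\Omega(L,x',y,d+1)$. The two paths have the same parity at each time, so $w\wedge w'$ and $w\vee w'$ have steps $\pm1$. The first runs from $x$ to $y$, never exceeds $d$, and equals $d$ at an endpoint. The second runs from $x'$ to $y$ and has maximum $d+1$. Lemma~\ref{lem:holley} now gives both claims.

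This case includes $L=0$. We proceed by induction on $L$, and may assume that $x,y<d$. Put $\sigma=2d-x-y$.

\textbf{Proof of \eqref{eq:shifted}.} Since the right side is defined, $x+2\le d+1$. Also $2(d+1)-(x+2)-y=\sigma$. The statements about the last step in Lemma~\ref{lem:step} use only that the right endpoint is below the maximum, because the count in its proof allows the left endpoint to equal the maximum. They therefore apply to both laws. Under each, $w(L-1)=y+1$ has probability $\pi_L(\sigma)$.

Give the two paths the same value $y\pm1$ at time $L-1$. Conditionally on this value, their initial parts have laws
\[
\mu(L-1,x,y\pm1,d)\quad\text{and}\quad\mu(L-1,x+2,y\pm1,d+1).
\]
These are ordered by \eqref{eq:shifted} for $L-1$. Averaging over the values of positive probability proves \eqref{eq:shifted}.

\textbf{Proof of \eqref{eq:same}.} The first step is up with probability $\pi_L(\sigma)$ under the left law, and with probability $\pi_L(\sigma+2)\ge\pi_L(\sigma)$ under the right law. We can therefore couple the first steps so that they either agree, or the left path steps down while the right path steps up.

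If the steps agree, the remaining parts have laws $\mu(L-1,x\pm1,y,d)$ and $\mu(L-1,x\pm1,y,d+1)$. These are ordered by \eqref{eq:same} for $L-1$. If the steps differ, the remaining parts have laws $\mu(L-1,x-1,y,d)$ and $\mu(L-1,x+1,y,d+1)$. These are ordered by \eqref{eq:shifted} for $L-1$. Averaging over the cases of positive probability proves \eqref{eq:same}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(a)}

\paragraph{Smirnov and batch conformal $p$-values.}
Each is the exact upper tail probability of a statistic, $M$ or $R_\eta$, that is nondecreasing in $W$. This gives (R1) and (R2). Each is strictly decreasing on the range of its statistic. So for (R3), it suffices that the conditional law of $W$ increases with the value of the statistic.

Given $M=d$, the path has law $\mu(2m,0,0,d)$ for $d=0,\dots,m$, and \eqref{eq:same} applies. For $R_\eta$, take possible values $r<r'$, and let $E$ and $E'$ be the sets of strictly increasing rank vectors with $R_\eta=r$ and $R_\eta=r'$. Meets and joins of strictly increasing vectors are strictly increasing, so Lemma~\ref{lem:holley} applies. This recovers the stochastic ordering proved in \cite{LDT}.

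\paragraph{Latent location $p$-values: (R1).}
Write $q(z,z')=\PP(\Theta'\le\Theta)$, where $\Theta$ and $\Theta'$ are independent with densities proportional to $L_z$ and $L_{z'}$. Let $z\preceq\tilde z$ and $\theta\le\tilde\theta$. Log-concavity gives
\[
f(z_i-\tilde\theta)f(\tilde z_i-\theta)\le f(z_i-\theta)f(\tilde z_i-\tilde\theta),
\]
because the arguments on the right lie between those on the left and have the same sum. Multiply over $i$ and integrate over $\theta\le c<\tilde\theta$ to get
\[
\int_c^\infty L_z\int_{-\infty}^cL_{\tilde z}\le\int_{-\infty}^cL_z\int_c^\infty L_{\tilde z}.
\]
Hence $\PP(\Theta>c)$ is nondecreasing in $z$ for every $c$, and likewise for $\Theta'$ and $z'$. It follows that $q$ is nondecreasing in $z$ and nonincreasing in $z'$. Raising the path moves its $j$th down step later and its $i$th up step earlier, for all $i,j$. With $\xi$ fixed, this raises the sorted vector $z'$ and lowers the sorted vector $z$. This proves (R1).

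\paragraph{Latent location $p$-values: (R2) and (R3).}
Let $Z\in\R^n$ and $Z'\in\R^m$ be independent i.i.d.\ samples from $f$. Their rank path is uniform and independent of their pooled order statistics. Since $q$ is symmetric within each sample, the pair $(W,p^f)$ for uniform $W$ has the same law as $(W(Z,Z'),q(Z,Z'))$.

Let $C=(e,e')$ be the residuals, $e_i=Z_i-\bar Z$ and $e_j'=Z_j'-\bar Z'$, and let $\Delta=\bar Z'-\bar Z$. By a linear change of variables, $\bar Z$ and $\bar Z'$ are independent given $C$, with densities proportional to
\begin{equation}\label{eq:cond}
u\mapsto\prod_if(e_i+u)\qquad\text{and}\qquad u\mapsto\prod_jf(e_j'+u).
\end{equation}
In particular, $\Gamma_C(t)=\PP(\Delta\ge t\mid C)$ is continuous in $t$.

For fixed samples $z,z'$ with residuals $C$, the variables $\bar z-\Theta$ and $\bar z'-\Theta'$ have exactly the densities \eqref{eq:cond}. The event $\Theta'\le\Theta$ is the event $(\bar z'-\Theta')-(\bar z-\Theta)\ge\bar z'-\bar z$. Therefore
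\[
p:=q(Z,Z')=\Gamma_C(\Delta).
\]
Given $C$, this is uniform on $(0,1)$. Thus (R2) holds, and $p$ is independent of $C$.

For $x\in(0,1)$, let $t_C(x)=\inf\{t:\Gamma_C(t)\le x\}$. This is nonincreasing in $x$, and $\Delta=t_C(p)$ almost surely. A common translation does not change ranks, so $W(Z,Z')=W(e,e'+t_C(p)\mathbf 1)$ almost surely. By the independence of $p$ and $C$, we may take $\kappa_x$ to be the law of $W(e,e'+t_C(x)\mathbf 1)$. For each fixed $C$, this path is nonincreasing in $x$ by \eqref{eq:mono}. This proves (R3).\qed

\subsection{Proof of Theorem~\ref{thm:main}(b)}

Represent the scores as $S_i=F_i^{-1}(U_i)$, where $U=(U_i)_{i\in\cA\cup\cB}$ has i.i.d.\ uniform coordinates. Call a function of $U$ \emph{upward} if it is nondecreasing in the coordinates in $\cB$ and nonincreasing in those in $\cA$. By \eqref{eq:mono} and (R1), each $-p_l$ is upward when its auxiliary variable is held fixed.

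Fix a regular $p$-value $p=\psi(W,\xi)$ computed from sets $A\subset\cA$ and $B\subset\cB$. Put $W^\circ=W(U_A,U_B)$ and $p^\circ=\psi(W^\circ,\xi)$. The path $W^\circ$ is uniform. For a bounded measurable $g$, put $\bar g(w)=\EE[g(U)\mid W^\circ=w]$. Since $\xi$ is independent of $U$, the integral $\int\bar g\,d\kappa_x$ is a version of $\EE[g(U)\mid p^\circ=x]$.

\begin{lemma}\label{lem:transfer}
If $g$ is upward, then $\int\bar g\,d\kappa_x$ is nonincreasing in $x$.
\end{lemma}

\begin{proof}
The vector $U$ is determined by $W^\circ$ together with the pooled order statistics of $U_{A\cup B}$, the relative orders within $A$ and within $B$, and the coordinates outside $A\cup B$. These other ingredients are jointly independent of $W^\circ$. When they are held fixed, raising $W^\circ$ weakly raises every coordinate in $B$ and weakly lowers every coordinate in $A$. So $\bar g$ is nondecreasing, and (R3) applies.
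\end{proof}

The next lemma uses the telescoping argument of \cite{BY,BR}.

\begin{lemma}\label{lem:dc}
Suppose that \eqref{eq:null} holds for $(A,B)$. Let $\zeta$ be independent of $(U,\xi)$. Let $T=T(U,\zeta)$ take finitely many positive values and be upward in $U$ for each $\zeta$. Then $\EE[\One{p\le T}/T]\le1$.
\end{lemma}

\begin{proof}
For $i\in A$ and $j\in B$ we have $F_j^{-1}\le F_i^{-1}$. If $S_i<S_j$, then $F_j^{-1}(U_i)\le S_i<F_j^{-1}(U_j)$, and so $U_i<U_j$. By \eqref{eq:mono}, $W\preceq W^\circ$, and hence $p\ge p^\circ$. It suffices to prove the bound for $p^\circ$.

Let $t_1<\dots<t_r$ be those values $t$ of $T$ with $\PP(p^\circ\le t)>0$. The other values contribute nothing. Put $a_j(t)=\PP(T\ge t_j\mid p^\circ\le t)$ and $a_{r+1}=0$. The function $\PP(T\ge t_j\mid U)$ is upward. By Lemma~\ref{lem:transfer}, $\PP(T\ge t_j\mid p^\circ=x)$ is nonincreasing in $x$, so $a_j(t)$ is nonincreasing in $t$. By (R2),
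\[
\EE\frac{\One{p^\circ\le T}}{T}\le\sum_{j=1}^r\{a_j(t_j)-a_{j+1}(t_j)\}
=a_1(t_1)+\sum_{j=2}^r\{a_j(t_j)-a_j(t_{j-1})\}\le1 .\qedhere
\]
\end{proof}

\paragraph{False discovery rate.}
Fix $k\in I_0$. Let $N_k\ge1$ be the number of BH rejections when $p_k$ is replaced by $0$. By the definition of BH, $k\in\cR$ if and only if $p_k\le\alpha N_k/K$, and in that case $|\cR|=N_k$. The count $N_k$ is nonincreasing in the other $p$-values. So $T=\alpha N_k/K$ satisfies the conditions of Lemma~\ref{lem:dc}, with $\zeta$ the auxiliary variables of the other comparisons. Thus
\begin{equation}\label{eq:loo}
\EE\frac{\One{k\in\cR}}{\max(|\cR|,1)}=\frac\alpha K\,\EE\frac{\One{p_k\le T}}{T}\le\frac\alpha K .
\end{equation}

\paragraph{Positive regression dependence.}
Fix $k\in I_0^=$. The common quantile function on $A_k\cup B_k$ is strictly increasing, so $p_k=p_k^\circ$. For an increasing Borel set $D$, let
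\[
g_x(U)=\PP\bigl((p_1,\dots,p_{k-1},x,p_{k+1},\dots,p_K)\in D\mid U\bigr).
\]
Given $U$, the other $p$-values are independent of $p_k$. Hence $\int\bar g_x\,d\kappa_x$ is a version of $\PP((p_1,\dots,p_K)\in D\mid p_k=x)$. The function $-g_x$ is upward, and $g_x\le g_{x'}$ for $x<x'$. Lemma~\ref{lem:transfer} therefore gives
\[
\int\bar g_x\,d\kappa_x\le\int\bar g_x\,d\kappa_{x'}\le\int\bar g_{x'}\,d\kappa_{x'},
\]
as required.\qed

\subsection{Proof of Proposition~\ref{prop:counter}}

Let $s(x)=x$. Let $\lambda_1\ge\lambda_2$ count the comparison points above the smaller and the larger reference point. The statistic is $\max(\lambda_1/3-1/2,\ \lambda_2/3)$. Under the uniform law, the ten pairs $(\lambda_1,\lambda_2)$ are equally likely. The exact $p$-value is $1/10$ at $(3,3)$, is $3/10$ at $(3,2)$ and $(2,2)$, and is $1/2$ at $(3,1)$ and $(3,0)$. It exceeds $1/2$ at the other five pairs.

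Let $P=P^{(1)}$ be uniform on $(0,1)$. Let $P^{(2)},P^{(3)}$ be the point mass at $2$, and let $P^{(4)},P^{(5)}$ be the point mass at $1/2$. Only $H_1$ is true, and $p_2=p_3=1/10$. Let $E$ be the event that both reference points exceed $1/2$.

On $E$, we have $p_4=p_5=1$. Then $H_1$ is rejected exactly when $p_1\le3/10$, in which case there are three rejections. Off $E$, we have $p_4=p_5\le1/2$ almost surely. Then $H_1$ is rejected exactly when $p_1\le1/2$, in which case there are five rejections.

Given the rank path of group $1$, the smaller reference point is the $(4-\lambda_1)$th order statistic of five uniform variables. So $E$ has conditional probability $1/32$ if $\lambda_1=3$, and $6/32$ if $\lambda_1=2$. It follows that $\PP(E,\,p_1\le3/10)=8/320$ and $\PP(E,\,p_1\le1/2)=10/320$. The FDR is
\[
\frac13\cdot\frac{8}{320}+\frac15\left(\frac12-\frac{10}{320}\right)=\frac{49}{480},
\]
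whereas $K_0\alpha/K=48/480$.\qed

\subsection{Proof of Theorem~\ref{thm:power}}

Write $m=m_k$ and $u_j=(2j-1)/(2m+1)$. Then
\[
p_k=\prod_{j=1}^M\frac{m+1-j}{m+j}=\prod_{j=1}^M\frac{1-u_j}{1+u_j}\le\exp\Bigl(-2\sum_{j=1}^Mu_j\Bigr)=\exp\Bigl(-\frac{M^2}{m+1/2}\Bigr).
\]
Put $c=\sqrt{(m+1/2)\log(K/\alpha)}/m$. If $M/m\ge c$, then $p_k\le\alpha/K$ and so $k\in\cR$.

For each $x$, $M/m$ is at least the difference of the two empirical distribution functions at $x$. This difference has mean $F(x)-F^{(k)}(x)$. It is a sum of $2m$ independent terms, each with range $1/m$. Hoeffding's inequality gives $\PP(M/m<c)\le\exp\{-m(F(x)-F^{(k)}(x)-c)_+^2\}$. Take the infimum over $x$.\qed

\subsection{Proof of Theorem~\ref{thm:eff}}

We use local asymptotic normality \cite[Theorem 7.2]{vdV}. If a model is differentiable in quadratic mean with score $h$ and unit information, then the log likelihood ratio of $n$ observations at parameter $v/\sqrt n$ is $vn^{-1/2}\sum_ih(X_i)-v^2/2+o_P(1)$ under the parameter $0$.

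Consequently, the joint law of the data and auxiliary variables is contiguous to the law with all $\theta_k=0$. It suffices to prove the approximations in probability under the latter law, which we do in Steps 2, 3 and 4. For $g$ with $\EE_Pg=0$ and $\EE_Pg^2=1$, Le Cam's third lemma \cite[Example 6.7]{vdV} gives, under the local alternatives,
\begin{equation}\label{eq:third}
T_k(g):=\frac{\bar g_k-\bar g_{\mathrm{ref}}}{\sqrt{1/n+1/n_k}}\Rightarrow\mathcal N\bigl(\mu_k\,\EE_P[gh],\,1\bigr).
\end{equation}
Fix $k$ and write $m=n_k$.

\paragraph{Step 1: the density.}
The function $\varphi$ is nondecreasing, with $\int\varphi=0$ and $\int\varphi^2=1$. So $J$ is concave and absolutely continuous on $[0,1]$, zero at the endpoints, and positive inside. Let $G$ be the distribution function with quantile function $\int_{1/2}^udv/J(v)$. Its density is $f=f_\varphi=J\circ G$, which is absolutely continuous because $G$ is monotone and Lipschitz.

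On the interval $\{f>0\}$, the function $\ell:=-f'/f$ equals $\varphi\circ G$ almost everywhere, and we use this version. It is nondecreasing, so $f$ is log-concave. Also $\int\ell^2f=1$. A location family with an absolutely continuous density and finite Fisher information is differentiable in quadratic mean, with score $-f'/f$ \cite[Corollary 12.2.1]{LR}.

\paragraph{Step 2: approximating $q$.}
Assign to each of the $n+m$ observations the simulated value with the same pooled rank. The rank vector is a uniform permutation independent of $\xi$, so the assigned samples $Z,Z'$ are independent i.i.d.\ samples from $f$. We have $p_k=q(Z,Z')$.

The density of $\sqrt n\,\Theta$ is proportional to $e^{\Lambda_n}$, where for each fixed $v$
\[
\Lambda_n(v):=\sum_{i=1}^n\log\frac{f(Z_i-v/\sqrt n)}{f(Z_i)}=v\Delta_n-\frac{v^2}2+o_P(1),\qquad\Delta_n=\frac1{\sqrt n}\sum_{i=1}^n\ell(Z_i).
\]
The function $\Lambda_n$ is concave, with values in $[-\infty,\infty)$ and $\Lambda_n(0)=0$. Let $d_n$ be the total variation distance between this density and $\mathcal N(\Delta_n,1)$. We claim that $d_n\to0$ in probability.

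First consider deterministic concave functions with $\Lambda_n(0)=0$ that converge at every rational $v$ to $\Lambda(v)=v\Delta-v^2/2$. They are eventually finite on each bounded interval, and they converge locally uniformly \cite[Theorem 10.8]{Rock}. Choose $b>0$ with $\Lambda(\pm b)<-1$. For large $n$, concavity gives $\Lambda_n(v)\le-|v|/b$ for $|v|\ge b$. By dominated convergence, $e^{\Lambda_n}\to e^\Lambda$ in $L^1$.

In the random case, every subsequence has a further subsequence along which the $o_P(1)$ terms tend to zero almost surely at all rational $v$. Fix such an outcome and a constant $c$. Along any further subsequence with $|\Delta_n|\le c$, we can extract one on which $\Delta_n$ converges, and there $d_n\to0$ by the deterministic case. It follows that $d_n\One{|\Delta_n|\le c}\to0$ in probability for each $c$. Since $(\Delta_n)$ is tight, the claim follows.

The same argument applies to $\Theta'$. Replacing both variables by their normal approximations changes $\PP(\Theta'\le\Theta)$ by at most the sum of the two distances. Hence
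\begin{equation}\label{eq:bvm}
p_k=\Phi(-T')+o_P(1),\qquad T'=\frac{m^{-1}\sum_j\ell(Z_j')-n^{-1}\sum_i\ell(Z_i)}{\sqrt{1/n+1/m}} .
\end{equation}

\paragraph{Step 3: returning to the data.}
Let $S_{(t)}$ be the pooled order statistics of the scores, and put $\beta_t=\ell(\xi_t)-\varphi(F(S_{(t)}))$. Given these order statistics and $\xi$, the ranks of group $k$ form a uniform $m$-subset of $[n+m]$. The formulas for sampling without replacement show that $T'-T_k(h)$ has conditional mean zero and conditional variance
\[
\frac1{n+m-1}\sum_t(\beta_t-\bar\beta)^2\le\frac1{n+m-1}\sum_t\beta_t^2 .
\]
Because $\varphi$ is nondecreasing, both $(\ell(\xi_t))_t$ and $(\varphi(F(S_{(t)})))_t$ are sorted i.i.d.\ samples from the law of $h(X)$. So $(n+m)^{-1}\sum_t\beta_t^2$ is the squared quadratic Wasserstein distance between their empirical laws. Each empirical law converges to the law of $h(X)$ weakly and in second moment, and therefore in this distance. Thus $T'-T_k(h)\to0$ in probability.

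With \eqref{eq:bvm}, this gives $p_k-p_k^*\to0$ in probability, and \eqref{eq:third} gives the limit law. The BH set depends only on the finitely many indicators $\One{p_k\le\alpha r/K}$. The limit law of each $p_k^*$ has no atoms, so these indicators agree for $(p_k)$ and $(p_k^*)$ with probability tending to one. This proves (a).

\paragraph{Step 4: batch conformal $p$-values.}
Let $\hat G_0$ and $\hat G_k$ be the empirical distribution functions of $\tilde F(\tilde s(X_i))$ in the two samples. Let $V$ be the $\eta_k$th smallest such value in group $k$, so that $V\to\tau$ in probability. By asymptotic equicontinuity of the uniform empirical process,
\[
\frac{R_{\eta_k}-\eta_k}{n}-\frac{\eta_k}{m}=\hat G_0(V)-\hat G_k(V)=\hat G_0(\tau)-\hat G_k(\tau)+o_P(n^{-1/2}).
\]
Hence an increasing affine function of $R_{\eta_k}$ equals $T_k(g)+o_P(1)$, where $g$ is the standardized indicator of $E=\{\tilde F(\tilde s(X))>\tau\}$. Its null distribution function converges uniformly to $\Phi$. So $p_k=\Phi(-T_k(g))+o_P(1)$, and \eqref{eq:third} gives the limit in (b).

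\paragraph{Step 5: bounds on $\rho$.}
In the normal location model, $h(X)$ is standard normal. Put $z=\Phi^{-1}(\tau)$. Among events of a given probability, $|\EE[h\mathbf 1_E]|$ is largest for a tail event, so it is at most $\Phi'(z)$. The square $[-|z|,|z|]^2$ lies in the centered disc of radius $\sqrt2|z|$. Comparing their Gaussian measures gives $(2\tau-1)^2\le1-e^{-z^2}$. Therefore $4\tau(1-\tau)\ge2\pi\Phi'(z)^2$, and $\rho^2\le2/\pi$.

For the last claim, take $\epsilon\in(0,1/2)$ and
\[
\varphi_\epsilon(u)=\operatorname{sign}(u-1/2)\,\min(u,1-u)^{-1/2+\epsilon}.
\]
This function is nondecreasing, has integral zero, and satisfies $\int\varphi_\epsilon^2=4^{-\epsilon}/\epsilon\ge1/(2\epsilon)$. After normalization, Step 1 gives a location model with score proportional to $\varphi_\epsilon(G(X))$. Passing to the complement if necessary, assume that $E$ has probability $v\le1/2$. Then $|\EE[\varphi_\epsilon(G(X))\mathbf 1_E]|\le\int_0^vu^{-1/2}du=2\sqrt v$, while $\operatorname{Var}(\mathbf 1_E)\ge v/2$. Thus $\rho^2\le16\epsilon$ for all $\tilde s,\tau$.\qed

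\subsection{Proof of Corollary~\ref{cor:det}}

Quantiles preserve pointwise order, so each $-\bar p_l$ is an upward function of $U$. Fix $k\in I_0$, and let $T=\alpha N_k/K<1$ be computed from $(\bar p_l)$. It is an upward function of $U$ alone. If $Q_k\le\gamma^2T$, then $\PP(p_k^f\le\gamma^2T\mid U)\ge\gamma$. Hence
\[
\One{\bar p_k\le T}\le\gamma^{-1}\PP(p_k^f\le\gamma^2T\mid U)+\One{p_k^{\mathrm{Sm}}\le(1-\gamma)T}.
\]
Divide by $T$ and apply Lemma~\ref{lem:dc} with the thresholds $\gamma^2T$ and $(1-\gamma)T$. This gives $\EE[\One{\bar p_k\le T}/T]\le\gamma+(1-\gamma)=1$, and the FDR bound follows as in \eqref{eq:loo}.

Group $k$ is selected whenever $p_k^{\mathrm{Sm}}\le(1-\gamma)\alpha/K$. So the proof of Theorem~\ref{thm:power} gives the second claim.

In the setting of Theorem~\ref{thm:eff}, Markov's inequality shows that $\PP(|p_k^f-p_k^*|>\epsilon\mid\text{data})\to0$ in probability for every $\epsilon>0$. Since $p_k^*$ is a function of the data, $Q_k-p_k^*\to0$ in probability. As in Step 3, BH at level $\gamma^2\alpha$ selects the same groups from $(Q_k)$ as from $(p_k^*)$ with probability tending to one. Finally, $\bar p_k\le Q_k/\gamma^2$, and lowering $p$-values can only enlarge the BH set. This proves the third claim.\qed

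\end{document}
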